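\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\title{A Short Convergence Proof for SGD in\\ Performative Prediction with Nonconvex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns stochastic gradient descent with greedy deployment (SGD-GD), in which each sample comes from a distribution that depends on the current model. For smooth nonconvex losses, \citet{LW24} proved that SGD-GD finds an approximately stationary performative stable solution when the distribution is Lipschitz in the model, in either Wasserstein-1 or total variation distance. We give a shorter proof of their theorem with the same hypotheses, step sizes and constants. One coupling argument, common to both distances, gives a Taylor-type inequality for the performative risk. Completing one square and taking one expectation then gives a bound that telescopes. The proof needs no time varying Lyapunov function and no estimate of the mean step length. As an extension, the same inequality shows that the asymptotic bias of SGD-GD is at most quadratic in the sensitivity, whatever the gradient variance.
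\end{abstract}

\section{Introduction}
A deployed model can change the population on which it is evaluated. For instance, loan applicants adjust their profiles once a scoring rule is in use, so the lender's next batch of data depends on that rule. \citet{PZMH20} model this feedback by a map $\theta\mapsto\cD(\theta)$ from parameters to distributions on a sample space ${\sf Z}\subseteq\RR^p$. Given a loss $\ell$, the \emph{performative risk} is
\begin{equation}\label{eq:risk}
V(\theta):=\EE_{Z\sim\cD(\theta)}[\ell(\theta;Z)],\qquad \theta\in\RR^d .
\end{equation}
A learner who ignores the feedback and publishes every iterate runs SGD with \emph{greedy deployment} (SGD-GD). From a fixed $\theta_0$ and with step sizes $\gamma_{t+1}>0$, it computes
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma_{t+1}\nabla\ell(\theta_t;Z_{t+1}),\qquad Z_{t+1}\sim\cD(\theta_t)\ \text{given the past}.
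\end{equation}
The main theorem of \citet[Theorem~1]{LW24} bounds the stationarity of these iterates when $\ell$ is smooth and possibly nonconvex. Its proof establishes descent for the risk under the frozen distribution $\cD(\theta_t)$, and then makes a second stochastic estimate to pay for moving to $\cD(\theta_{t+1})$. We show that a single estimate, made directly on $V$, is enough. Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{.26\linewidth}p{.35\linewidth}p{.31\linewidth}@{}}
\toprule
\bf Ingredient & \bf \citet{LW24} & \bf This note\\
\midrule
Lyapunov function & time varying, with its own descent lemma and a residual & $V$ itself\\[2pt]
Distribution shift & one lemma for each distance & one coupling inequality\\[2pt]
Mean step length & Cauchy--Schwarz, splitting a square root, Young's inequality & not estimated; one square is completed before averaging\\[2pt]
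Variance assumption & used in two estimates & used once\\
\bottomrule
\end{tabular}
\caption{{\bf Comparison of the Proofs of Theorem~\ref{thm1}.} Both start from the quadratic Taylor bound for $\ell(\cdot;z)$ and end by telescoping the values $V(\theta_t)$.}\label{tab}
\end{table}

\medskip\noindent{\bf Related Works.}
For strongly convex losses, \eqref{eq:sgd} was analyzed by \citet{MPZH20} and \citet{DX23}. In the nonconvex case, \citet{LW22} assumed that the update has bounded bias relative to $\nabla V$. The closest work is \citep{LW24}, which does not need $V$ to be differentiable. The solution concept, the assumptions and the statements of Theorem~\ref{thm1} and Corollary~\ref{cor1} below are theirs. With sensitivity $\epsilon$ and noise level $\sigma_0$, their bias bound contains a term of order $\sigma_0\epsilon$, as does the bound of \citet{LYW25} for clipped SGD. This term has been removed by changing the algorithm. \citet{LW24} use lazy deployment with long epochs. \citet{XZLKZ26} use variance reduction on a finite population, which also gives a faster rate.

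Our tools are standard. The outline is the usual analysis of nonconvex SGD \citep{GL13}, and the coupling descriptions of both distances are classical \citep{GS02}. The upper bound in Lemma~\ref{lem} says that the mean update is an \emph{inexact oracle of degree one} for $V$ in the sense of \citet{NGN24}. Bounding such an error by a quadratic plus a constant is a device used for deterministic methods in that paper and in \citep{DGN14}. The Moreau envelope argument of \S\ref{sec:ext} adapts that of \citet{DD19} for weakly convex functions.

\medskip\noindent{\bf Our Contributions:}
\begin{itemize}
\item We give a short, self-contained proof of \citep[Theorem~1]{LW24} at full strength. It consists of Lemma~\ref{lem} and the computation in \S\ref{app:1}.
\item Separately, we deduce from Lemma~\ref{lem} that unmodified SGD-GD has bias $\mathcal{O}(\epsilon^2)$, with no dependence on the variance. To our knowledge this bound is new.
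\end{itemize}
\S\ref{sec:sps} recalls the solution concept, \S\ref{sec:main} treats the main theorem, and \S\ref{sec:ext} gives the extension.

\medskip\noindent{\bf Notations.}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. Gradients are taken in $\theta$. A \emph{coupling} of $\mu$ and $\nu$ is a random pair $(Z,Z')$ with $Z\sim\mu$ and $Z'\sim\nu$. As usual, $\ell$ and $\cD$ are measurable, and the expectations in \eqref{eq:risk} and \eqref{eq:h} are finite.

\section{Stationary Performative Stable Solutions}\label{sec:sps}
The mean of the stochastic gradient in \eqref{eq:sgd} is given by
\begin{equation}\label{eq:h}
h(\theta):=\EE_{Z\sim\cD(\theta)}[\nabla\ell(\theta;Z)].
\end{equation}
\begin{Def}[\citealp{LW24}]
For $\delta\ge0$, a point $\theta$ is $\delta$-stationary performative stable ($\delta$-SPS) if $\norm{h(\theta)}^2\le\delta$.
\end{Def}
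Li and Wai work with the decoupled risk $J(\theta;\theta')=\EE_{Z\sim\cD(\theta')}[\ell(\theta;Z)]$. In their notation, $V(\theta)=J(\theta;\theta)$ and $h(\theta)=\nabla J(\theta;\theta)$. We shall only need $V$ and $h$. Although $V$ may be nonsmooth and $h$ need not be a gradient, the next section shows that $h$ predicts the increments of $V$ well enough for a descent argument.

\section{Main Results}\label{sec:main}
All assumptions are those of \citet{LW24}. The first two concern smoothness and noise.
\begin{description}
\item[A1.] There are $L\ge0$ and $\ell^\star\in\RR$ such that, for every $z\in{\sf Z}$, the function $\ell(\cdot;z)$ has an $L$-Lipschitz gradient and is bounded below by $\ell^\star$.
\item[A2.] There are $\sigma_0,\sigma_1\ge0$ such that, for every $\theta$,
\[
\EE_{Z\sim\cD(\theta)}\norm{\nabla\ell(\theta;Z)-h(\theta)}^2\le\sigma_0^2+\sigma_1^2\norm{h(\theta)}^2 .
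\]
\end{description}
The original A2 also covers samples from $\cD(\theta')$ with $\theta'\ne\theta$, which we do not need.

\subsection{Sensitivity Conditions and the Performative Risk}
The distribution shift is controlled by either of two pairs of conditions, required for all $\theta,\theta',z,z'$.

\medskip\noindent{\bf Wasserstein-1 Sensitivity.} Let $W_1(\mu,\nu)$ be the infimum of $\EE\norm{Z-Z'}_1$ over couplings.
\begin{description}
\item[W1.] $W_1(\cD(\theta),\cD(\theta'))\le\epsilon\norm{\theta-\theta'}$.
\item[W2.] $|\ell(\theta;z)-\ell(\theta;z')|\le L_0\norm{z-z'}$.
\end{description}
\noindent{\bf Total Variation Sensitivity.} Let $\delta_{TV}(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$.
\begin{description}
\item[C1.] $\delta_{TV}(\cD(\theta),\cD(\theta'))\le\epsilon\norm{\theta-\theta'}$.
\item[C2.] $|\ell(\theta;z)|\le\ell_{\max}$.
\end{description}
Set $\tilde L:=L_0$ under W1--2 and $\tilde L:=2\ell_{\max}$ under C1--2.

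\begin{Lemma}\label{lem}
Assume A1 and either W1--2 or C1--2. For all $\theta,u\in\RR^d$,
\begin{equation}\label{eq:taylor}
\big|V(\theta+u)-V(\theta)-\ip{h(\theta)}{u}\big|\le\frac L2\norm{u}^2+\tilde L\epsilon\norm{u}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\rho(z,z')$ be $\norm{z-z'}_1$ under W1--2 and $\mathbf 1\{z\ne z'\}$ under C1--2. Changing $z$ to $z'$ changes the loss by at most $\tilde L\rho(z,z')$, so A1 gives
\[
\big|\ell(\theta+u;z')-\ell(\theta;z)-\ip{\nabla\ell(\theta;z)}{u}\big|\le\frac L2\norm{u}^2+\tilde L\rho(z,z').
\]
Average this over a coupling $(Z,Z')$ of $\cD(\theta)$ and $\cD(\theta+u)$. The claim follows because the infimum of $\EE\rho(Z,Z')$ over couplings is at most $\epsilon\norm{u}$. In the first case this is W1. In the second it follows from C1 by placing the common part of the two laws, which has mass $1-\delta_{TV}$, on the diagonal and coupling the remainders independently.
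\end{proof}

\subsection{Convergence of SGD-GD}
Inequality \eqref{eq:taylor} differs from ordinary smoothness of $V$ only by a term linear in $\norm u$. Bounding that term by a parabola reduces the analysis to that of ordinary SGD. This is carried out in \S\ref{app:1} and gives the following result.

\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}[\citealp{LW24}]\label{thm1}
Assume A1--2 and either W1--2 or C1--2. Suppose $L(1+\sigma_1^2)\gamma_t\le1$ for all $t$, and put $\Delta_0:=V(\theta_0)-\ell^\star$. For every $T\ge1$, the iterates \eqref{eq:sgd} obey
\begin{equation}\label{eq:main}
\sum_{t=0}^{T-1}\frac{\gamma_{t+1}}4\,\EE\norm{h(\theta_t)}^2
\le\Delta_0+\tilde L\epsilon\big(\sigma_0+(1+\sigma_1^2)\tilde L\epsilon\big)\sum_{t=0}^{T-1}\gamma_{t+1}
+\frac L2\sigma_0^2\sum_{t=0}^{T-1}\gamma_{t+1}^2 .
\end{equation}
\end{Theorem}
\end{minipage}}

\medskip\noindent Taking $\gamma_t=1/\sqrt T$ and dividing by $\sqrt T/4$ gives the rate.

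\begin{Corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, let $T\ge L^2(1+\sigma_1^2)^2$ and $\gamma_t=1/\sqrt T$. If ${\sf T}$ is uniform on $\{0,\dots,T-1\}$ and independent of the iterates, then
\begin{equation}\label{eq:cor}
\EE\norm{h(\theta_{\sf T})}^2\le\frac{4\Delta_0+2L\sigma_0^2}{\sqrt T}+4\tilde L\epsilon\big(\sigma_0+(1+\sigma_1^2)\tilde L\epsilon\big).
\end{equation}
\end{Corollary}

\begin{Remark}
The model enters \S\ref{app:1} only through $V\ge\ell^\star$, A2 and the upper bound in \eqref{eq:taylor}. In particular, the distributions need not have densities. The proof also applies to any transport cost $\rho$ with the two properties used in Lemma~\ref{lem}.
\end{Remark}

\section{Extension: Bias Independent of the Variance}\label{sec:ext}
This section is not needed for Theorem~\ref{thm1}. The term $\sigma_0\epsilon$ in \eqref{eq:cor} arises because \eqref{eq:taylor} charges for the length of every noisy step, although successive noise terms largely cancel. Using both sides of \eqref{eq:taylor}, we can replace $V$ by its Moreau envelope and avoid this charge. The proof is in \S\ref{app:2}.

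\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{thm2}
Assume A1--2 with $L>0$, and either W1--2 or C1--2. Suppose $8L(1+\sigma_1^2)\gamma_t\le1$ for all $t$. For every $T\ge1$, the iterates \eqref{eq:sgd} obey
\begin{equation}\label{eq:ext}
\sum_{t=0}^{T-1}\frac{\gamma_{t+1}}8\,\EE\norm{h(\theta_t)}^2
\le\Delta_0+2(\tilde L\epsilon)^2\sum_{t=0}^{T-1}\gamma_{t+1}+L\sigma_0^2\sum_{t=0}^{T-1}\gamma_{t+1}^2 .
\end{equation}
\end{Theorem}
\end{minipage}}

\medskip\noindent For $\gamma_t=1/\sqrt T$ and $T\ge64L^2(1+\sigma_1^2)^2$, this becomes
\[
\EE\norm{h(\theta_{\sf T})}^2\le\frac{8(\Delta_0+L\sigma_0^2)}{\sqrt T}+16(\tilde L\epsilon)^2 .
\]
The bias bound of \citet[Theorem~2]{LW24} for lazy deployment, which assumes bounded gradients, tends to the same value $16(\tilde L\epsilon)^2$ as the epoch length grows. Greedy deployment therefore meets that guarantee with one sample per step.

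\begin{Remark}
Under W1--2, the order $(\tilde L\epsilon)^2$ cannot be improved. Take $d=1$, ${\sf Z}=\RR$ and $\ell(\theta;z)=L_0\sin(\epsilon\theta-z)$, and let $\cD(\theta)$ be the point mass at $\epsilon\theta$. The assumptions hold with $L=L_0\epsilon^2$ and $\sigma_0=\sigma_1=0$, while $\norm{h(\theta)}^2=(L_0\epsilon)^2$ at every $\theta$.
\end{Remark}

\section{Conclusions}
Under either sensitivity condition, the performative risk satisfies the Taylor-type inequality \eqref{eq:taylor}. Its upper half gives the theorem of Li and Wai through a single descent estimate. Its two halves together show that the asymptotic bias of SGD-GD has a bound in which the gradient variance does not appear.

\appendix

\section{Proof of Theorem~\ref{thm1}}\label{app:1}
\begin{proof}
Write $\kappa=\tilde L\epsilon$ and $c=1+\sigma_1^2$. Let $s=\sigma_0+2c\kappa$ and $\lambda=\kappa/(2s)$, with $\lambda=0$ if $\kappa=0$. Then $0\le\lambda\le1/(4c)$, and for every real $r$,
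\begin{equation}\label{eq:square}
\kappa r\le\kappa(\sigma_0+c\kappa)+\lambda(r^2-\sigma_0^2),
\end{equation}
since the right side minus the left side equals $\lambda\big[(r-s)^2+2c\kappa\sigma_0\big]$.

Fix $\theta$ and $\gamma>0$ with $Lc\gamma\le1$, and let $g=\nabla\ell(\theta;Z)$ with $Z\sim\cD(\theta)$. Lemma~\ref{lem} with $u=-\gamma g$ and \eqref{eq:square} with $r=\norm g$ give, for every value of $Z$,
\[
V(\theta-\gamma g)-V(\theta)\le-\gamma\ip{h(\theta)}{g}
+\gamma\Big(\frac{L\gamma}2+\lambda\Big)\big(\norm g^2-\sigma_0^2\big)
+\kappa(\sigma_0+c\kappa)\gamma+\frac L2\sigma_0^2\gamma^2 .
\]
We have $\EE g=h(\theta)$, so A2 reads $\EE\norm g^2-\sigma_0^2\le c\norm{h(\theta)}^2$. Since $0\le L\gamma/2+\lambda\le3/(4c)$, taking the expectation yields
\[
\EE V(\theta-\gamma g)-V(\theta)\le-\frac\gamma4\norm{h(\theta)}^2+\kappa(\sigma_0+c\kappa)\gamma+\frac L2\sigma_0^2\gamma^2 .
\]
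Apply this conditionally on the past, with $\theta=\theta_t$ and $\gamma=\gamma_{t+1}$. As $V\ge\ell^\star$, induction on $t$ shows that all terms are integrable. Summing their expectations over $t<T$ and using $V(\theta_T)\ge\ell^\star$ gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{app:2}
\begin{proof}
Keep the notation $\kappa$, $c$, $g$ of \S\ref{app:1}, and define the Moreau envelope
\[
\Phi(\theta):=\min_{u\in\RR^d}\big\{V(\theta-u)+L\norm u^2\big\}.
\]
The minimum is attained because $V$ is bounded below and, by Lemma~\ref{lem}, continuous. Moreover $\ell^\star\le\Phi\le V$, and $\Phi$ is upper semicontinuous, hence measurable.

Fix $\theta$ and a minimizer $\hat u$, and write $h=h(\theta)$. Lemma~\ref{lem} and $\kappa r\le Lr^2/2+\kappa^2/(2L)$ give
\[
\big|V(\theta-u)-V(\theta)+\ip hu\big|\le L\norm u^2+\frac{\kappa^2}{2L}\qquad\text{for all }u .
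\]
Using the lower bound at $u=\hat u$ and the upper bound at $u=h/(4L)$, we obtain
\[
-\ip h{\hat u}-\frac{\kappa^2}{2L}\;\le\;\Phi(\theta)-V(\theta)\;\le\;-\frac{\norm h^2}{8L}+\frac{\kappa^2}{2L}.
\]
Therefore
\begin{equation}\label{eq:align}
2L\ip h{\hat u}\ge\frac14\norm h^2-2\kappa^2 .
\end{equation}
Next, choosing $u=\hat u-\gamma g$ in the definition of $\Phi(\theta-\gamma g)$ shows that
\[
\Phi(\theta-\gamma g)\le V(\theta-\hat u)+L\norm{\hat u-\gamma g}^2
=\Phi(\theta)-2L\gamma\ip g{\hat u}+L\gamma^2\norm g^2 .
\]
The vector $\hat u$ does not depend on the sample. By \eqref{eq:align}, A2 and $Lc\gamma\le1/8$,
\[
\EE\Phi(\theta-\gamma g)-\Phi(\theta)\le-\frac\gamma8\norm h^2+2\kappa^2\gamma+L\sigma_0^2\gamma^2 .
\]
Summing along the iterates as in \S\ref{app:1} and using $\Phi(\theta_0)-\Phi(\theta_T)\le\Delta_0$ gives \eqref{eq:ext}.
\end{proof}

\end{document}
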